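\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\slots}{\texttt{slots}}
\newcommand{\greedy}{\ensuremath{\texttt{greedy}(p^*)}}
\allowdisplaybreaks

\title{On Insensitive Server Allocation for Moldable Jobs\\ with Concave Speed-Up and Unknown Arrival Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many jobs in computing clusters are moldable: their number of servers is chosen when they start and then stays fixed. We study a loss system with $n$ servers and Poisson arrivals, in which a job may use up to $d$ servers and has a concave, increasing speed-up function. Ghanbarian, Mukhopadhyay, Mazumdar and Guillemin gave an asymptotically optimal allocation scheme for a known arrival rate and exponential job sizes. When the optimum mixes two allocation sizes, their convergence rate is at best $n^{-1/4}$, and it deteriorates in heavy traffic.

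We construct a scheme that uses the speed-up function and the current occupancy, but not the arrival rate. Its steady-state occupancy depends on the execution time distributions only through their means. For $n\ge 64d$ and every load per server of at most one, its steady-state blocking probability is at most $4\sqrt{d/n}$. Its mean execution time is at most $1+12\sqrt{d/n}$ times the linear programming bound for zero blocking. For a fixed speed-up function, the occupancy converges to the optimum at rate $n^{-1/2}$, uniformly in the load. With exponential sizes, we show that no occupancy-based scheme converges faster, and that the original scheme also attains this rate.
\end{abstract}

\section{Introduction}

Training runs, simulations and database queries can often be started on any number of servers within a given range. Such a job is called {\em moldable} if it keeps these servers until it ends. Its {\em speed-up function} records how much faster it runs on several servers than on one. This function is usually concave, so a wider allocation finishes sooner but consumes more server time. If jobs that find no idle server are lost, the scheduler must weigh the execution time of the current job against the blocking of later ones.

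Ghanbarian, Mukhopadhyay, Mazumdar and Guillemin~\cite{GMMG} studied this trade-off for $n$ servers, arrival rate $n\lambda$ and at most $d$ servers per job. They identified an optimal occupancy $y^*$, which uses one or two allocation sizes, and proposed a scheme, \greedy, that aims at it. Their main result \cite[Theorem~2]{GMMG} concerns exponential job sizes and $\lambda=1-\beta n^{-\alpha}$. It bounds the distance to $y^*$, the blocking probability and the error in the mean execution time by
\[
O\big(n^{-\min(1/4,\,(1-\alpha)/2)}\big)
\]
when $y^*$ uses two sizes and $\alpha<1$, and by $O(n^{-1/2})$ when it uses one. The constants depend on the speed-up function, and the scheme is computed from $\lambda$. General job sizes and unknown parameters are both left open there. This leads to our question: {\em can a single scheme, with no knowledge or running estimate of the arrival rate, be nearly optimal at every load and for every job size distribution?}

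We show that it can, if the speed-up function is known. All results concern the steady state, with Poisson arrivals, $\lambda\le1$, and schemes that decide from the current occupancy. Our contributions are as follows.

{\bf (1)} We introduce the \slots\ scheme, which does not depend on $\lambda$ and blocks a job only when every server is busy. It is {\em insensitive} at finite $n$: the law of its occupancy depends on the execution times only through their means.

{\bf (2)} For $n\ge64d$, we bound its blocking probability by $4\sqrt{d/n}$ and its relative excess execution time by $12\sqrt{d/n}$. These bounds hold for every concave, strictly increasing speed-up function. The distance to $y^*$ is $O(n^{-1/2})$, with a constant that depends only on the speed-up function (Theorem~\ref{thm:main}).

{\bf (3)} For exponential sizes and an optimum with two allocation sizes, we improve the rate of \greedy\ itself to $n^{-1/2}$ and remove the restriction $\alpha<1$ (Theorem~\ref{thm:greedy}).

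{\bf (4)} We prove lower bounds (Theorem~\ref{thm:lower}). With exponential sizes and a fixed load and speed-up function, no scheme approaches $y^*$ faster than $n^{-1/2}$. Among insensitive schemes, the order $\sqrt{d/n}$ in (2) is the best uniform guarantee, and knowledge of the speed-up function cannot in general be dropped.

{\bf Related work}: The closest work is~\cite{GMMG}, which follows a study of linear speed-up in~\cite{GMGM}. For {\em malleable} jobs, whose allocation may change during execution, the EQUI policy divides the servers evenly among the jobs present~\cite{Edmonds}. Berg, Dorsman and Harchol-Balter~\cite{BDH} analyzed it as a birth--death process and noted that it is insensitive. EQUI needs no arrival rate, but it reallocates the servers of running jobs. Li, Harchol-Balter and Berg~\cite{LHB} obtained mean-field optimal policies for several classes of malleable jobs with non-exponential sizes. Their model has queues, and their fixed-width policy is computed from the arrival rates. Learning has been used for unknown speed-up parameters~\cite{BDMR} and for unknown loads in load balancing~\cite{GBL}. For admission control of rigid jobs with exponential durations, threshold policies achieve logarithmic regret~\cite{XGK}. We do not study such distribution-specific refinements.

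Our construction uses the theory of insensitive networks~\cite{BP,Zachary}. Random assignment to an idle server in a heterogeneous loss system is a classical insensitive rule~\cite{Fakinos}. Forming insensitive policies by adding the balance functions of such rules is an idea of Bonald, Jonckheere and Prouti\`ere~\cite{BJP}; see also~\cite{JM}, and~\cite{JP} for large-system asymptotics. What is new here is a choice of summands and weights that is nearly optimal at all loads at once, together with its analysis. The weights are modeled on the birth--death process of EQUI.

\textbf{Organization.} Sections~\ref{sec:model} and~\ref{sec:criterion} describe the model and the benchmark. Section~\ref{sec:scheme} gives the scheme and the results, and Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:het} treats mixed and multi-phase jobs. The remaining proofs are in the appendix.

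\section{System model}\label{sec:model}

There are $n$ servers. Jobs arrive as a Poisson process of rate $\Lambda=n\lambda$, where $\lambda\in(0,1]$. A job that finds no idle server is blocked. Any other job receives $j\in[d]=\{1,\dots,d\}$ idle servers, where $2\le d\le n$, and holds them until it ends. We call $j$ its {\em width}.

A job of width $j$ has an execution time with law $F_j$ on $[0,\infty)$ and mean $1/s_j$, drawn independently of everything else. The laws $F_j$ are otherwise arbitrary. In the usual case $F_j$ is the law of $S/s_j$ for a job size $S$ of mean one, and in~\cite{GMMG} $S$ is exponential. The speed-up function has two properties.
\begin{enumerate}[label={\bf P\arabic*}]
\item It is strictly increasing, with $0=s_0<1=s_1<\dots<s_d$.
\item It is concave: $s_{j+1}-s_j$ is non-increasing in $j$. In particular, $s_j/j$ is non-increasing.
\end{enumerate}
All parameters may vary with $n$ unless stated otherwise.

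{\bf Notations and State Descriptor}: Let $X_j$ be the number of jobs of width $j$. Put $X=(X_1,\dots,X_d)$, $x=X/n$ and
\[
N=\sum_jX_j,\qquad Z=n-\sum_jjX_j,\qquad r=\sum_js_jX_j .
\]
These are the number of jobs, the number of idle servers and the total speed. We write $\norm{\cdot}$ for the $\ell_1$-norm, $e_j$ for the $j$th unit vector, and
\[
\eps=\sqrt{d/n}.
\]

A {\em scheme} gives an arriving job width $j$ with probability $A_j(X)$, where $A_j(X)=0$ for $j>Z$ and $\sum_jA_j(X)=\ind(Z>0)$. Every scheme has a unique steady state. Indeed, attach to each job $d$ potential execution times with laws $F_1,\dots,F_d$. The system is empty whenever the $M/G/\infty$ queue serving their maximum is empty, so it regenerates with finite mean cycle length.

From now on $X$ has its steady-state law. Since arrivals are Poisson, the blocking probability is $P_b=\Prob(Z=0)$. We denote by $D$ the execution time of an accepted job. A scheme is {\em insensitive} if the law of $X$ is the same for all $F_1,\dots,F_d$ with the given means.

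\section{Optimality criterion}\label{sec:criterion}

Little's law gives $s_j\E[X_j]=\Lambda\E[A_j(X)]$ for each width, and hence
\begin{equation}\label{eq:little}
\E[r]=\Lambda(1-P_b),\qquad \E[N]=\Lambda(1-P_b)\E[D].
\end{equation}
Setting $P_b=0$ leads to the benchmark of~\cite{GMMG}:
\begin{equation}\label{eq:LP}\tag{P}
D^*=\min\Big\{\frac1\lambda\sum_jy_j\ :\ \sum_js_jy_j=\lambda,\quad \sum_jjy_j\le1,\quad y\ge0\Big\}.
\end{equation}
We restate its solution, found in \cite[Theorem~1]{GMMG}, in terms of the number of jobs.

Extend $s$ to a function $s(\cdot)$ that is linear between integers and constant beyond $d$. Let $b_j=s(j+1)-s(j)$ and $a_j=s_j-jb_j$ for $j\in[d]$. Thus $b_d=0$, and $0\le a_j\le s_d$ by {\bf P2}. For $u\in[0,n]$ define
\[
R(u)=\min_{j\in[d]}(a_ju+b_jn),\qquad m^*=\min\{u:R(u)\ge\Lambda\},\qquad \gamma=\min\{a_j:a_j>0\}.
\]
For $v\in[1,s_d]$, let $T(v)\in\mathbb R^d$ be the unique probability vector that is supported on at most two consecutive indices and satisfies $\sum_js_jT_j(v)=v$.

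\begin{proposition}\label{prop:LP}
The following hold.
\begin{enumerate}[(i)]
\item $R$ is concave and non-decreasing, and $R(u)=u\,s(n/u)$ for $u>0$. In particular, $R(n)=n$, the ratio $R(u)/u$ is non-increasing, and $R(u)=s_du$ for $u\le n/d$.
\item Every state satisfies $r\le a_jN+b_j(n-Z)$ for all $j$, and so $r\le R(N)$.
\item $D^*=m^*/\Lambda$, and $y^*=(m^*/n)\,T(\Lambda/m^*)$ is the unique optimal solution of~\eqref{eq:LP} supported on at most two consecutive indices.
\item $(m^*-u)^+\le(\Lambda-R(u))^+/\gamma$ for all $u\in[0,n]$.
\end{enumerate}
\end{proposition}

We write $Y=ny^*$ and $I^*=\{j:y_j^*>0\}$. A sequence of schemes is {\em asymptotically optimal} if $P_b\to0$ and $\limsup\E[D]/D^*\le1$ as $n\to\infty$. By (ii) and Jensen's inequality, $\Lambda(1-P_b)\le R(\E[N])$. So (iv) and~\eqref{eq:little} give, for every scheme,
\begin{equation}\label{eq:Dlower}
\E[D]\ge \E[N]/\Lambda\ge D^*-P_b/\gamma .
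\end{equation}
For a fixed speed-up function, our criterion is therefore equivalent to that of~\cite{GMMG}, namely $P_b\to0$ and $|\E[D]-D^*|\to0$.

We use the following known characterization of insensitivity.

\begin{proposition}[{Zachary~\cite[Theorem~2 and Example~2]{Zachary}}]\label{prop:ins}
A scheme is insensitive if and only if some probability distribution $\pi$ on the states satisfies
\begin{equation}\label{eq:DB}
\Lambda A_j(X)\,\pi(X)=s_j(X_j+1)\,\pi(X+e_j)\qquad\text{for all $X$ and $j$.}
\end{equation}
In that case $\pi$ is the steady-state law of $X$.
\end{proposition}

In the notation of~\cite{Zachary}, the classes are the widths, $\phi_{0j}=\Lambda A_j(X)$ and $\phi_{j0}=s_jX_j$. The ``only if'' part goes back to~\cite{BP}, and we need it only for the lower bounds.

\section{An Optimal Allocation Scheme}\label{sec:scheme}

Let $m_0=\lceil n/d\rceil$. For each integer $m\in[m_0,n]$, divide the number $n$ as evenly as possible into $m$ parts, called {\em slots}. Each slot has width $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$, which lies in $[d]$. Let $K_j(m)$ be the number of slots of width $j$. Since $s(\cdot)$ is linear between integers,
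\[
\sum_jK_j(m)=m,\qquad \sum_jjK_j(m)=n,\qquad \sum_js_jK_j(m)=R(m).
\]
If $\lambda$ were known, we could fix $m\approx m^*$ and place each job in a vacant slot. Instead, we draw $m$ afresh at each arrival, among the partitions that can hold the running jobs.

Assume $\eps\le1/8$ and set $\theta=1-2\eps$. If $X\le K(m)$ coordinatewise, define
\begin{equation}\label{eq:Phi}
\Phi_m(X)=\frac{\theta^m\,(m-N)!}{R(1)R(2)\cdots R(m)}\ \prod_{j\in[d]}\frac{K_j(m)!\ s_j^{K_j(m)}}{(K_j(m)-X_j)!}.
\end{equation}
Otherwise let $\Phi_m(X)=0$. Put $\Phi=\sum_{m=m_0}^n\Phi_m$.

{\bf The \slots\ scheme}: When a job arrives in a state $X$ with $Z>0$, draw $m$ with probability $\Phi_m(X)/\Phi(X)$. Then give the job width $j$ with probability
\[
\frac{K_j(m)-X_j}{m-N},
\]
that is, the width of a uniformly chosen vacant slot.

The rule is feasible because $Z=\sum_jj(K_j(m)-X_j)$. Thus $Z>0$ implies $m>N$, and every vacant slot has width at most $Z$. The set $\{\Phi>0\}$ contains the empty state and is never left. Outside this set the rule may be arbitrary. Neither $\lambda$ nor the shapes of the laws $F_j$ appear in~\eqref{eq:Phi}, and the drawn value of $m$ is not stored.

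\begin{thm}\label{thm:main}
Let $n\ge64d$, and let $s$ satisfy {\bf P1} and {\bf P2}. For every $\lambda\in(0,1]$ and all laws $F_j$ with means $1/s_j$, the following hold in steady state under the \slots\ scheme.
\begin{enumerate}[(i)]
\item The scheme is insensitive, and the jobs present at any instant have at most two widths, which are consecutive.
\item The blocking probability and the mean execution time satisfy
\[
P_b\le4\sqrt{\frac dn},\qquad \E[D]\le\bigg(1+12\sqrt{\frac dn}\bigg)D^* .
\]
\item With $C_s=(1+2s_d/b_{d-1})(2+10/\gamma)+12/b_{d-1}$,
\[
\E\norm{x-y^*}\le C_s\sqrt{\frac dn},\qquad |\E[D]-D^*|\le\Big(12+\frac4\gamma\Big)\sqrt{\frac dn}.
\]
\end{enumerate}
In particular, the scheme is asymptotically optimal whenever $d=o(n)$.
\end{thm}

The bounds do not involve $\lambda$, so they cover all the traffic regimes of~\cite{GMMG} as well as $\lambda=1$. The constants in (ii) are absolute, whereas those in (iii) depend on $s$. When $|I^*|=1$, \cite{GMMG} obtains the smaller error $O(1/n)$ for the mean execution time by using $\lambda$. We do not claim this for \slots.

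We next return to \greedy. Under that scheme a job requests a random width $I$, with $\Prob(I=j)=p_j^*=s_jy_j^*/\lambda$, and receives $\min(I,Z)$ servers. The rate $n^{-1/2}$ is proved in~\cite{GMMG} for $|I^*|=1$. It also holds in the other case.

\begin{thm}\label{thm:greedy}
Suppose that job sizes are exponential and $I^*=\{i_1,i_2\}$, with $i_2=i_1+1$. Under \greedy,
\[
P_b\le2\sqrt{\frac{i_2}n},\qquad \E\norm{x-y^*}\le7\sqrt{\frac{i_2}n},\qquad 0\le\E[D]-D^*\le\frac{P_b}{\lambda(1-P_b)} .
\]
\end{thm}

\begin{remark}
Our proof does not use \cite[Lemma~2]{GMMG}, according to which at most one job has width below $i_1$. That assertion can fail. Take $I^*=\{3,4\}$ and two idle servers. One arrival receives both, a job of width $4$ leaves, and the next arrival requests $3$ servers. A further arrival then receives one server, so two jobs have width below $3$.
\end{remark}

The last theorem shows in what sense these results are sharp.

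\begin{thm}\label{thm:lower}
The following hold for schemes as defined in Section~\ref{sec:model}.
\begin{enumerate}[(i)]
\item With exponential sizes, every scheme has $\E\norm{x-y^*}\ge\sqrt{\lambda/(8s_dn)}-1/(2n)$.
\item For each fixed $s$ there are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $s_d/d\le\lambda\le1$, every insensitive scheme has $\max(P_b,\E[D]-D^*)\ge c/\sqrt n$.
\item Let $s_j=j$, $\lambda=1$ and $n\ge16d$. Every insensitive scheme with $\E[D]\le2D^*$ has $P_b\ge\frac1{100}\sqrt{d/n}$.
\item Let $d=2$ and $\lambda=9/10$. No sequence of insensitive schemes is asymptotically optimal both for $s_2=5/4$ and for $s_2=7/4$.
\end{enumerate}
\end{thm}

Thus an insensitive scheme can do without the arrival rate, but in general it cannot do without the speed-up function, even if the arrival rate is given.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We write the steady state as a mixture of loss systems with fixed slots. We then show that the number of slots is large enough to keep blocking rare, and small enough to keep jobs fast.

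If $Z>0$ and $X\le K(m)$, then~\eqref{eq:Phi} gives $\Phi_m(X+e_j)=\Phi_m(X)(K_j(m)-X_j)/(m-N)$. In all other cases $\Phi_m(X+e_j)=0$. Summing over $m$ yields $A_j(X)=\Phi(X+e_j)/\Phi(X)$ whenever $\Phi(X)>0$. Therefore
\begin{equation}\label{eq:pi}
\pi(X)\ \propto\ \Phi(X)\prod_j\frac{(\Lambda/s_j)^{X_j}}{X_j!}
\end{equation}
solves~\eqref{eq:DB}. Part (i) follows from Proposition~\ref{prop:ins}, since each $K(m)$ is supported on at most two consecutive indices.

Let $U_m$ be the set of slots of the $m$th partition. A slot $\ell$ has width $w_\ell$ and speed $\sigma_\ell=s_{w_\ell}$. For any finite set $U$ of slots, define
\begin{equation}\label{eq:H}
H_U=\sum_{v\subseteq U}|v|!\prod_{\ell\in v}\frac{\sigma_\ell}\Lambda
=\int_0^\infty e^{-t}\prod_{\ell\in U}\Big(1+\frac{\sigma_\ell t}\Lambda\Big)dt
=1+\sum_{\ell\in U}\frac{\sigma_\ell}\Lambda H_{U\setminus\{\ell\}} .
\end{equation}
The second equality uses $k!=\int_0^\infty t^ke^{-t}dt$. The third uses $|v|!=\sum_{\ell\in v}(|v|-1)!$ for $v\neq\emptyset$. Write $H(m)=H_{U_m}$ and $B(m)=1/H(m)$.

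Let $\mu$ be the probability distribution on $\{m_0,\dots,n\}$ with
\begin{equation}\label{eq:mu}
\mu(m)\ \propto\ \frac{(\theta\Lambda)^m}{R(1)\cdots R(m)} .
\end{equation}
Define a random number of slots $M$ and a random set $V\subseteq U_M$ of vacant slots by
\[
\Prob(M=m,V=v)\ \propto\ \mu(m)\,|v|!\prod_{\ell\in v}\frac{\sigma_\ell}\Lambda .
\]
Count the occupied slots by width. For given $m$, a vector $X$ of counts arises from $\prod_j\binom{K_j(m)}{X_j}$ sets $v$. Their total weight is $\Phi_m(X)\prod_j(\Lambda/s_j)^{X_j}/X_j!$, up to a factor independent of $m$ and $X$. The counts therefore have the law~\eqref{eq:pi}, and we identify them with $X$. As $Z=0$ exactly when $V=\emptyset$,
\begin{equation}\label{eq:mix}
\Prob(M=m)=\frac{\mu(m)H(m)}{\sum_k\mu(k)H(k)},\qquad P_b=\frac1{\sum_k\mu(k)H(k)} .
\end{equation}

This explains why the scheme needs no arrival rate. Although $\Lambda$ is absent from the rule, it enters~\eqref{eq:mu} through the stationary law, and $\mu$ peaks where $R(m)$ crosses $\theta\Lambda$. It remains to control the factor $H(m)$, which can be exponentially large. We use four lemmas, proved in the appendix.

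\begin{lem}\label{lem:fixed}
For $m_0\le m\le n$,
\[
B(m)\le\Big(1-\frac{R(m)}\Lambda\Big)^++\eps,\qquad \E[N\mid M=m]\le\frac\Lambda{s_d}\Big(\frac{2dm}n-1\Big).
\]
\end{lem}

\begin{lem}\label{lem:refine}
For $m_0\le m<n$, we have $H(m+1)\le1+R(m+1)H(m)/\Lambda$.
\end{lem}

\begin{lem}\label{lem:mu}
We have $\sum_m\mu(m)\,(1-R(m)/\Lambda)^+\le3\eps$.
\end{lem}

\begin{lem}\label{lem:speed}
Every scheme that satisfies~\eqref{eq:DB} has $\E[(r-\Lambda)^+]\le\sqrt{s_d\Lambda}$.
\end{lem}

The first lemma describes a single partition. The second is a one-sided form of Erlang's recursion that compares two different partitions. It shows that the decay of $\mu$ beyond $m^*$ outweighs the growth of $H$. The last two bound the shortfall of capacity and the fluctuations of the total speed.

\subsection{Proof of part (ii)}

By~\eqref{eq:mix}, Jensen's inequality, and Lemmas~\ref{lem:fixed} and~\ref{lem:mu},
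\[
P_b\le\sum_m\mu(m)B(m)\le3\eps+\eps=4\eps .
\]

Let $\bar m=\max(m^*,n/d)$ and $m_1=\lceil\bar m\rceil$. For $m_1\le m<n$ we have $R(m+1)\ge\Lambda$, so $B(m+1)\le\eps$ by Lemma~\ref{lem:fixed}. Lemma~\ref{lem:refine} then gives
\[
\frac{\Prob(M=m+1)}{\Prob(M=m)}=\frac{\theta\Lambda H(m+1)}{R(m+1)H(m)}\le\frac{\theta H(m+1)}{H(m+1)-1}=\frac\theta{1-B(m+1)}\le\frac{1-2\eps}{1-\eps}\le1-\eps .
\]
Hence $\Prob(M\ge m_1+k)\le(1-\eps)^k$ for all $k\ge1$. Since $1/\eps=\eps n/d\le\eps\bar m$,
\[
\E[M]\le m_1+\frac1\eps-1\le(1+\eps)\bar m .
\]

If $m^*\ge n/d$, then $\E[N]\le\E[M]\le(1+\eps)m^*$. If $m^*<n/d$, then $m^*=\Lambda/s_d$ and $\E[M]\le(1+\eps)n/d$, and we apply the second bound of Lemma~\ref{lem:fixed}. In both cases
\begin{equation}\label{eq:EN}
\E[N]\le(1+2\eps)m^* .
\end{equation}
By~\eqref{eq:little} and $\eps\le1/8$,
\[
\frac{\E[D]}{D^*}=\frac{\E[N]}{m^*(1-P_b)}\le\frac{1+2\eps}{1-4\eps}\le1+12\eps .
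\]

\subsection{Proof of part (iii)}

The bound on $|\E[D]-D^*|$ follows from part (ii), inequality~\eqref{eq:Dlower} and $D^*\le1$.

Since $s_d\Lambda\le dn$, Lemma~\ref{lem:speed} and~\eqref{eq:little} give
\[
\E[(r-\Lambda)^+]\le\eps n,\qquad \E[(\Lambda-r)^+]=\Lambda P_b+\E[(r-\Lambda)^+]\le5\eps n .
\]
Thus $\E|r-\Lambda|\le6\eps n$. Parts (ii) and (iv) of Proposition~\ref{prop:LP} give $(m^*-N)^+\le(\Lambda-r)^+/\gamma$. Together with~\eqref{eq:EN}, this yields
\[
\E|N-m^*|=\E[N]-m^*+2\E[(m^*-N)^+]\le(2+10/\gamma)\,\eps n .
\]

By part (i), the pair $(N,r)$ determines the state: $X=N\,T(r/N)$ when $N>0$. The map $T$ is continuous and piecewise linear, with $\norm{T'}=2/b_j\le2/b_{d-1}$ on $(s_j,s_{j+1})$. Using $r/N\le s_d$, we obtain
\begin{align*}
\norm{X-Y}&\le|N-m^*|+\frac2{b_{d-1}}\Big|\frac{m^*r}N-\Lambda\Big|\\
&\le\Big(1+\frac{2s_d}{b_{d-1}}\Big)|N-m^*|+\frac2{b_{d-1}}|r-\Lambda| .
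\end{align*}
The final bound also holds when $N=0$. Taking expectations and dividing by $n$ completes the proof.\qed

\section{Heterogeneous Workloads}\label{sec:het}

Because the laws $F_j$ are arbitrary, Theorem~\ref{thm:main} also covers workloads with several speed-up functions, provided that the scheduler does not distinguish the jobs. Let $s^{(1)},\dots,s^{(k)}$ satisfy {\bf P1} and {\bf P2} with a common $d$. Each job brings an independent copy of a non-negative vector $(S_1,\dots,S_k)$, with any joint law such that $\sum_i\E[S_i]=1$. On $j$ servers it runs for time $\sum_iS_i/s_j^{(i)}$.

A vector with one non-zero coordinate represents a job of an unobserved class. A vector with several represents a multi-phase job that keeps its servers through all phases. The mean execution time at width $j$ is $1/s_j$, where
\[
s_j=\Big(\sum_i\frac{\E[S_i]}{s_j^{(i)}}\Big)^{-1},\qquad s_0=0 .
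\]
This sequence is strictly increasing, with $s_1=1$. It is concave because the weighted harmonic mean is concave and non-decreasing on the non-negative orthant. Theorem~\ref{thm:main} therefore applies with this $s$. Here $D^*$ is the benchmark for schemes that ignore the classes. When classes are observed, the multi-class program of \cite[Section~6]{GMMG} may have a smaller value, and we make no claim about attaining it without the arrival rates.

\section{Conclusion}

Given a concave speed-up function, one occupancy-based rule keeps both the blocking probability and the relative excess execution time at $O(\sqrt{d/n})$, for all loads $\lambda\le1$ and all job size distributions with finite mean. Two questions remain. First, we have not bounded the time needed to reach the steady state. It may be very long when $d\gg\sqrt n$, since neighboring partitions can then have no width in common. Second, our results for general sizes concern \slots. We have not settled whether \greedy\ is asymptotically insensitive, as the simulations in~\cite{GMMG} suggest.

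\appendix

\section{Proof of Proposition~\ref{prop:LP}}

The extended function $s(\cdot)$ is concave, so $s(w)=\min_j(a_j+b_jw)$ for $w\ge1$. This gives $R(u)=u\,s(n/u)$. As a minimum of non-decreasing affine functions, $R$ is concave and non-decreasing, which proves (i). Multiplying $s_i\le a_j+b_ji$ by $X_i$ and summing over $i$ proves (ii).

The same computation shows that any feasible $y$ has $\Lambda\le R(n\sum_jy_j)$, and so $n\sum_jy_j\ge m^*$. Since $\Lambda/m^*=s(n/m^*)$, the vector $T(\Lambda/m^*)$ has mean index $\min(n/m^*,d)$. Hence $y^*$ is feasible and attains the bound. A non-negative vector supported on at most two consecutive indices is determined by $\sum_jy_j$ and $\sum_js_jy_j$. This proves (iii).

Every slope of $R$ is one of the $a_j$. A zero slope before $m^*$ would, by concavity, prevent $R$ from reaching $\Lambda$. So all slopes on $[0,m^*]$ are at least $\gamma$, which proves (iv).

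\section{Proof of Lemma~\ref{lem:fixed}}

By~\eqref{eq:H}, $B(m)$ is increasing in $\Lambda$. It therefore suffices to prove the first bound when $\Lambda\ge R(m)$. Put $\delta=1-R(m)/\Lambda\ge0$.

Let $w$ be the largest slot width. Since $s_j/j$ is non-increasing,
\[
R(m)=\sum_\ell\sigma_\ell\ge\frac{s_w}w\sum_\ell w_\ell\ge\frac{ns_w}d .
\]
Thus $\sum_\ell\sigma_\ell^2\le s_wR(m)\le\eps^2R(m)^2\le\eps^2\Lambda^2$. Using $\log(1+z)\ge z-z^2/2$ for $z\ge0$ in~\eqref{eq:H},
\[
H(m)\ge\int_0^\infty e^{-\delta t-\eps^2t^2/2}\,dt=\frac1{\delta+\eps}\,\E\big[e^{\eps\xi-\eps^2\xi^2/2}\big],
\]
where $\xi$ is exponential with rate $\delta+\eps$. The last exponent has mean $\frac\eps{\delta+\eps}-\big(\frac\eps{\delta+\eps}\big)^2\ge0$. Jensen's inequality gives $B(m)\le\delta+\eps$.

For the second bound, let $q_\ell=\Prob(\ell\notin V\mid M=m)=H_{U_m\setminus\{\ell\}}/H(m)$. The recursion in~\eqref{eq:H} gives $\sum_\ell\sigma_\ell q_\ell=\Lambda(1-B(m))\le\Lambda$. The integral in~\eqref{eq:H} gives
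\[
\sigma_\ell q_\ell=B(m)\int_0^\infty\frac{\sigma_\ell}{1+\sigma_\ell t/\Lambda}\ e^{-t}\prod_{k\in U_m}\Big(1+\frac{\sigma_kt}\Lambda\Big)dt .
\]
So the sequences $(\sigma_\ell q_\ell)$ and $(1/\sigma_\ell)$ are oppositely ordered. Chebyshev's sum inequality and $\sigma_\ell\ge w_\ell s_d/d$ imply
\[
\E[N\mid M=m]=\sum_\ell q_\ell\le\frac\Lambda m\sum_\ell\frac1{\sigma_\ell}\le\frac\Lambda{s_d}\Big(1+\frac1m\sum_\ell\frac{d-w_\ell}{w_\ell}\Big).
\]
Finally, $d\ge w_\ell\ge\lfloor n/m\rfloor\ge n/(2m)$ and $\sum_\ell(d-w_\ell)=dm-n$. The last bracket is therefore at most $1+2(dm-n)/n=2dm/n-1$.

\section{Proof of Lemma~\ref{lem:refine}}

An integer $k$ has exactly one partition into $m$ parts that differ by at most one. Its parts are $\lfloor(k+i)/m\rfloor$ for $0\le i<m$, and each is non-decreasing in $k$.

Deleting a slot $\ell$ from $U_{m+1}$ leaves such a partition of $n-w_\ell<n$. The remaining slots can thus be matched with those of $U_m$ so that none is wider, and hence none is faster, than its partner. Since $H_U$ is increasing in each speed, $H_{U_{m+1}\setminus\{\ell\}}\le H(m)$. Substituting this into the recursion in~\eqref{eq:H} and using $\sum_{\ell\in U_{m+1}}\sigma_\ell=R(m+1)$ proves the lemma.

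\section{Proof of Lemma~\ref{lem:mu}}

Let $\delta_m=(1-R(m)/(\theta\Lambda))^+$. Then $\delta_n=0$, because $R(n)=n\ge\Lambda$. For $m_0\le m<n$ we claim that
\[
\delta_m-\delta_{m+1}\le1/m\le\eps^2 .
\]
This is clear if $\delta_m=0$. Otherwise $R(m)<\theta\Lambda$, and the claim follows from $R(m+1)-R(m)\le R(m)/m$.

Set $\mu(m_0-1)=\mu(m_0)R(m_0)/(\theta\Lambda)\ge0$. Then $\mu(m-1)=\mu(m)R(m)/(\theta\Lambda)$ for all $m_0\le m\le n$. Summing by parts and dropping the term $-\mu(m_0-1)\delta_{m_0}$,
\[
\sum_{m=m_0}^n\mu(m)\delta_m^2=\sum_{m=m_0}^n\delta_m\big(\mu(m)-\mu(m-1)\big)\le\sum_{m=m_0}^{n-1}\mu(m)(\delta_m-\delta_{m+1})\le\eps^2 .
\]
By the Cauchy--Schwarz inequality, $\sum_{m=m_0}^n\mu(m)\delta_m\le\eps$. The lemma follows from
\[
(1-R(m)/\Lambda)^+\le1-\theta+\theta\delta_m\le2\eps+\delta_m .
\]

\section{Proof of Lemma~\ref{lem:speed}}

Multiplying~\eqref{eq:DB} by any function $g(X)$ and summing over $X$ and $j$ gives
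\begin{equation}\label{eq:rev}
\sum_j\E[s_jX_j\,g(X-e_j)]=\Lambda\,\E[\ind(Z>0)\,g(X)] .
\end{equation}
Take $g=(r-\Lambda)^+$. Since $g(X-e_j)\ge g(X)-s_d$, we obtain $\E[rg]-s_d\E[r]\le\Lambda\E[g]$. Thus $\E[g^2]=\E[(r-\Lambda)g]\le s_d\Lambda$, and so $\E[g]\le\sqrt{s_d\Lambda}$.

\section{Proof of Theorem~\ref{thm:greedy}}

As in~\cite{GMMG}, we use the stationary drift of a quadratic function, but we choose $Z^2$. Let $I$ have law $p^*$ and be independent of $X$, and put $J=\min(I,Z)$. For $j\in[d]$,
\[
s_jY_j=\Lambda\Prob(I=j),\qquad s_j\E[X_j]=\Lambda\Prob(J=j).
\]
Since $|I^*|=2$, we have $\sum_jjY_j=n$. Also, $X_j=0$ for $j>i_2$.

Couple the system with an infinite-server system that has the same arrivals, requests and sizes, and grants every request. Its occupancies $\bar X_j$ are Poisson with means $Y_j$. A job of width $i_2$ in the real system is present in both systems over the same interval. Hence $X_{i_2}\le\bar X_{i_2}$, and
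\begin{equation}\label{eq:dom}
\E\big[((X_{i_2}-Y_{i_2})^+)^2\big]\le Y_{i_2}\le n/i_2 .
\end{equation}

{\em Idle servers.} The stationary drift of $Z^2$ vanishes:
\[
\Lambda\E[J^2-2ZJ]+\sum_j\E[s_jX_j(2jZ+j^2)]=0 .
\]
Using $\sum_jj^2s_j\E[X_j]=\Lambda\E[J^2]$ and $\sum_jjs_jY_j=\Lambda\E[I]$, we get
\begin{equation}\label{eq:drift}
\E\Big[Z\sum_jjs_j(Y_j-X_j)\Big]=\Lambda\E[Z(I-J)+J^2]\le\Lambda\E[I^2]\le i_2s_{i_2}n\le2s_{i_1}i_2n .
\end{equation}
The first inequality holds because $Z(I-J)+J^2$ equals $I^2$ if $Z\ge I$ and $ZI$ otherwise. On the other hand,
\[
\sum_jjs_j(Y_j-X_j)=s_{i_1}Z+\sum_jj(s_j-s_{i_1})(Y_j-X_j)\ge s_{i_1}Z-2s_{i_1}(X_{i_2}-Y_{i_2})^+ .
\]
Here the terms with $j<i_1$ are non-negative, and $i_2(s_{i_2}-s_{i_1})\le i_2s_{i_1}/i_1\le2s_{i_1}$.

Let $\zeta=\sqrt{\E[Z^2]}$. By~\eqref{eq:dom}, \eqref{eq:drift}, the Cauchy--Schwarz inequality and $i_2\ge2$,
\[
\zeta^2\le2\zeta\sqrt{n/i_2}+2i_2n\le\zeta\sqrt{i_2n}+2i_2n .
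\]
Therefore $\E[Z]\le\zeta\le2\sqrt{i_2n}$.

{\em Blocking.} Since $j/s_j$ is non-decreasing,
\[
\E[Z]=\Lambda\,\E\Big[\frac I{s_I}-\ind(J>0)\frac J{s_J}\Big]\ge\Lambda\,\E\Big[\ind(Z=0)\frac I{s_I}\Big]=nP_b .
\]
This proves the bound on $P_b$.

{\em Execution time.} The flows into and out of $\{Z=0\}$ are equal, and $r\le n$. Hence
\begin{equation}\label{eq:cut}
\Lambda\Prob(0<J<I)\le\Lambda\Prob(0<Z\le I)=\E[r\,\ind(Z=0)]\le nP_b .
\end{equation}
As $D^*=\E[1/s_I]$ and $I$ is independent of $Z$,
\[
(1-P_b)(\E[D]-D^*)=\E\big[\ind(0<J<I)(1/s_J-1/s_I)\big]\in[0,P_b/\lambda].
\]

{\em Occupancy.} Only jobs that receive less than they request contribute to $X-\bar X$. Their mean sojourn time in either system is at most one. Little's law and~\eqref{eq:cut} give
\[
\E\norm{X-\bar X}\le\Lambda P_b+2\Lambda\Prob(0<J<I)\le3nP_b\le6\sqrt{i_2n}.
\]
Adding $\E\norm{\bar X-Y}\le\sqrt{Y_{i_1}}+\sqrt{Y_{i_2}}\le\sqrt{2n}\le\sqrt{i_2n}$ and dividing by $n$ finishes the proof.

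\section{Proof of Theorem~\ref{thm:lower}}

{\em Part (i).} Let $\Delta=\E\norm{X-Y}$ and $\tau=2\Delta+1$. Then $\Lambda P_b\le\E|r-\Lambda|\le s_d\Delta$. Let $h(k)$ be $(k-m^*)/\tau$ truncated to $[-1,1]$. Balancing the flows between consecutive values of $N$ gives $\E[r\,h(N-1)]=\Lambda\E[\ind(Z>0)h(N)]$. Therefore
\[
\E[r\,(h(N)-h(N-1))]=\E[(r-\Lambda\ind(Z>0))\,h(N)]\le\E|r-\Lambda|+\Lambda P_b\le2s_d\Delta .
\]
The increment $h(N)-h(N-1)$ is non-negative. It equals $1/\tau$ on the event $\{|N-m^*|\le2\Delta\}$, which has probability at least $1/2$ by Markov's inequality. The left side is thus at least $(\Lambda/2-s_d\Delta)/\tau$. It follows that
\[
\Lambda/2\le s_d\Delta(4\Delta+3)\le s_d(2\Delta+1)^2,
\]
and so $\Delta\ge\sqrt{\Lambda/(8s_d)}-1/2$.

\medskip
For parts (ii) and (iii), an insensitive scheme satisfies~\eqref{eq:DB} by Proposition~\ref{prop:ins}. Apply~\eqref{eq:rev} with $g=\min(Z,\tau)$, for any $\tau\ge d$, and subtract $\E[rg]$ from both sides. The difference $g(X-e_j)-g(X)$ is non-negative, and it equals $j$ when $Z\le\tau-d$. Hence
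\begin{equation}\label{eq:key}
\E\Big[\ind(Z\le\tau-d)\sum_jjs_jX_j\Big]\le\tau\,\E[(\Lambda-r)^+].
\end{equation}

{\em Part (ii).} Let $G=\max(P_b,\E[D]-D^*)$. We may assume $G\le n^{-1/2}$. Lemma~\ref{lem:speed} and $\lambda\ge s_d/d$ give
\[
\E[(\Lambda-r)^+]\le\Lambda P_b+\sqrt{s_d\Lambda}\le\Lambda(1+\sqrt d)/\sqrt n .
\]
Since $\sum_jjs_jX_j\ge r\ge\Lambda-(\Lambda-r)^+$, inequality~\eqref{eq:key} implies
\[
\Prob(Z\le\tau-d)\le(\tau+1)(1+\sqrt d)/\sqrt n .
\]
Choose $\tau=\sqrt n/(2+2\sqrt d)-1$, which exceeds $d$ for large $n$. Then $\E[Z]\ge(\tau-d)/2$.

As $m^*\ge n/d$, there is $j<d$ with $\Lambda=a_jm^*+b_jn$. Proposition~\ref{prop:LP}(ii) and~\eqref{eq:little} give
\[
b_j\E[Z]\le a_j(\E[N]-m^*)+\Lambda P_b\le(s_d+1)\,nG .
\]
So $G\ge b_{d-1}(\tau-d)/(2(s_d+1)n)$, which is at least $c/\sqrt n$ for large $n$.

\medskip
{\em Part (iii).} Here $\Lambda-r=Z$, $\E[Z]=nP_b$, $D^*=1/d$ and $\E[N]\le2n/d$. Take $\tau=2\eps n\le n/2$, so that $\tau-d\ge\eps n$. By Markov's inequality, the event $\{Z\le\tau-d,\ N\le8n/d\}$ has probability at least $3/4-P_b/\eps$. On this event the Cauchy--Schwarz inequality gives $\sum_jj^2X_j\ge(n-Z)^2/N\ge nd/32$. So~\eqref{eq:key} yields
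\[
\Big(\frac34-\frac{P_b}\eps\Big)\frac{nd}{32}\le2\eps n^2P_b=2nd\,\frac{P_b}\eps .
\]
Hence $P_b\ge3\eps/260\ge\eps/100$.

\medskip
{\em Part (iv).} Under an asymptotically optimal sequence, \eqref{eq:little} shows that every limit point of $\E[x]$ solves~\eqref{eq:LP}. For the two given values of $s_2$ the solution is unique, with $y_2^*=(1-\lambda)/(2-s_2)$. So $\E[x_2]$ must tend to $2/15$ when $s_2=5/4$, and to $2/5$ when $s_2=7/4$.

If $\pi$ solves~\eqref{eq:DB} for $s_2=5/4$, then the law proportional to $\pi(X)(5/7)^{X_2}$ solves it for the same scheme and $s_2=7/4$. Reweighting by a decreasing function of $X_2$ cannot increase the mean of $X_2$. This contradicts $2/5>2/15$.

\end{document}
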